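# Sharp convergence rates of optimal policies for almost every cost in discounted continuous-time Markov decision processes with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a sequence of constrained discounted continuous-time Markov decision processes with denumerable states approach a limit model. Guo and Zhang (2014) proved that the optimal values converge and that accumulation points of optimal policies are optimal. We determine how fast the optimal policies converge for almost every cost. We assume compact action sets, continuous data, a Slater condition and two drift inequalities. The objective is perturbed by independent random multiples of functions whose maximal discounted integrals $m_k$ satisfy $\sum m_k^\theta<\infty$, with $1/2\le\theta<1$. Almost surely, the optimal occupation measures then converge at the rate $\Delta_n^{1-\theta}$ in the seminorm defined by these functions, where $\Delta_n$ is the model error. If the action sets are finite and every state-action cost is perturbed, then for almost every strictly feasible constraint vector, a uniform error $\varepsilon_n$ in the data moves the optimal occupation measure by $O(\varepsilon_n^{(1-\theta)/\theta})$ in weighted total variation. Both exponents are best possible for every $\theta$. For convergence without a rate, we replace the drift and growth conditions by non-explosion of the limit model and uniform integrability of the costs.

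*Keywords:* Constrained continuous-time Markov decision processes; Unbounded transition rates; Convergence rate; Optimal policies; Finite approximation

## 1. Introduction

A constrained Markov decision process (MDP) with infinitely many states is usually solved through a simpler model, so one needs to know whether the solutions of the two models are close. In discrete time, this question was studied by Altman and Shwartz (1991), Altman (1999) and Alvarez-Mena and Hernández-Lerma (2002). Dufour and Prieto-Rumeau (2013) and Saldi (2019) obtained error bounds for optimal values, and Saldi also constructed nearly optimal policies. For unconstrained continuous-time MDP, see Prieto-Rumeau and Hernández-Lerma (2012) and Blok and Spieksma (2015).

Guo and Zhang (2014) treated constrained discounted continuous-time MDP. Their Assumption 2.1 imposes a common drift inequality and a common growth bound on the rates of all the models. Under this and further conditions, they proved that the optimal values converge and that accumulation points of optimal policies are optimal. They also gave an error bound for a birth-and-death example. Zhang and Xiong (2019) considered the average criterion. To our knowledge, none of these works bounds the distance between the optimal policies of general denumerable constrained models. Our comparison with Guo and Zhang (2014) rests on their Assumption 2.1 and on the results as announced in their introduction; the later sections of that paper were not available to us.

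This paper strengthens their theorem in three ways.

1. For a limit model with compact action sets, continuous data and a Slater point, convergence needs neither a drift inequality nor a growth bound. It is enough that the limit model does not explode and that the costs are uniformly integrable (Theorem 3.1).
2. Under two drift inequalities and a summability condition, the whole sequence of optimal occupation measures converges at an explicit rate for almost every objective in a random family. With finite action sets, $\theta=1/2$ and almost every strictly feasible constraint vector, the rate is linear in a uniform error of the data (Theorem 3.2, the main result).
3. The exponents cannot be increased, even for finite-state approximations (Theorem 3.3).

We work with occupation measures, as in Guo and Piunovskiy (2011). The proof of Theorem 3.1 adapts the classical argument that combines Fatou's lemma with minimality of the Feller process (Anderson, 1991). A pair of drift functions like ours is used by Blok and Spieksma (2015).

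In finite dimensions, Alexandrov's theorem shows that almost every linear objective has quadratic growth on a compact convex set (Bolte, Daniilidis and Lewis, 2009). See also Drusvyatskiy and Lewis (2011), and Drusvyatskiy, Ioffe and Lewis (2016), for generic results, including the use of Minty's parametrization. Our main tool, Lemma 5.5, is a dimension-free substitute for that growth property. It varies one cost coordinate at a time, as in the isolation lemmas of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006).

Section 2 describes the models, and Section 3 states the results. Section 4 applies them to finite-state approximation. Section 5 contains the preliminary lemmas, Section 6 the proofs, and Section 7 concludes.

## 2. The models

Let $S=\{0,1,\dots\}$, and fix a discount rate $\alpha>0$. For $n\in\mathbb N\cup\{\infty\}$, consider
$$\mathcal M_n=\{S_n,\ (A_n(i)),\ q_n(j|i,a),\ (c_n^l(i,a))_{0\le l\le p},\ d_n,\ \gamma_n\}.$$
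We omit the index $\infty$. Here $S_n\uparrow S$, the sets $A_n(i)\subseteq A(i)$ are nonempty and Borel, $d_n\in\mathbb R^p$, and $\gamma_n$ is the initial distribution. Rates and costs are Borel in $a$. The rates are conservative, and $q_n(i,a):=-q_n(i|i,a)$ is bounded in $a$ for each $i$. Put
$$K=\{(i,a):i\in S,\ a\in A(i)\},\qquad Q_nv(i,a)=\sum_jq_n(j|i,a)v(j).$$

A randomized Markov policy $\pi$ determines a minimal jump process $x_t$ and the *occupation measure*
$$\mu_n^\pi(i,da)=\int_0^\infty e^{-\alpha t}P^\pi_{\gamma_n}(x_t=i)\,\pi_t(da|i)\,dt .$$
Its mass is at most $1/\alpha$, with equality exactly when the process does not explode. Let $D_n$ be the set of these measures. We write $\mu(g)=\int g\,d\mu$, $\hat\mu(i)=\mu(i,A(i))$ and $G_n(\mu)=(\mu(c_n^1),\dots,\mu(c_n^p))$. The optimal value is
$$V_n=\inf\{\mu(c_n^0):\mu\in D_n,\ G_n(\mu)\le d_n\}.$$
We call $d$ a *Slater vector* if some $\mu\in D$ satisfies $G(\mu)<d$ in every coordinate. Convergence of measures on $K$, and of stationary policies, means weak convergence on each $A(i)$.

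**Assumption 2.1.** Each $A(i)$ is a compact metric space, and $q(j|i,\cdot)$ and $c^l(i,\cdot)$ are continuous.

**Assumption 2.2.**

(a) For all $i,j,l$, the differences $q_n(j|i,\cdot)-q(j|i,\cdot)$ and $c_n^l(i,\cdot)-c^l(i,\cdot)$ tend to zero uniformly on $A_n(i)$. Every point of $A(i)$ is a limit of points $a_n\in A_n(i)$. Also $\gamma_n(i)\to\gamma(i)$ and $d_n\to d$.

(b) No stationary policy of $\mathcal M$ explodes from $\gamma$.

(c) For each $l$, both $\limsup_n\sup_{\mu\in D_n}\mu(|c_n^l|1_{\{i>m\}})$ and $\sup_{\mu\in D}\mu(|c^l|1_{\{i>m\}})$ tend to zero as $m\to\infty$.

For the rates of convergence, we use the following condition instead of Assumption 2.2.

**Assumption 2.3.** There are $w,W:S\to[1,\infty)$ with $s_m:=\sup_{j>m}w(j)/W(j)\to0$, and constants $0\le\rho<\alpha$, $\rho'\ge0$ and $L$, such that for all $n\le\infty$,
$$Q_nw\le\rho w,\qquad Q_nW\le\rho'W,\qquad |c_n^l|\le Lw,\qquad \gamma_n(w)<\infty .$$

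**The model error.** Whenever Assumption 2.3 is used, we extend $\mathcal M_n$ to all of $K$. For $i\in S_n$, fix a Borel map $A(i)\to A_n(i)$ that is the identity on $A_n(i)$, and give each action the data of its image. For $i\notin S_n$, use the data of $\mathcal M$; these states are never visited. The extension preserves Assumption 2.3, the value $V_n$, and the optimality of policies of $\mathcal M_n$.

Let $\|\nu\|_w=\int w\,d|\nu|$. With $\pi$ ranging over stationary policies, define
$$\Delta_n=|d_n-d|+\sup_\pi\Big\{\|\mu_n^\pi-\mu^\pi\|_w+\max_{0\le l\le p}|\mu_n^\pi(c_n^l)-\mu^\pi(c^l)|\Big\}.$$
The error in the data at $(i,a)$ is
$$e_n(i,a)=\max_l|c_n^l(i,a)-c^l(i,a)|+\sum_j|q_n(j|i,a)-q(j|i,a)|\,w(j).$$
Given $u:S\to[1,\infty)$ with $\sup_D\mu(uw)<\infty$, and any numbers $t_n\ge0$, we split this error into a uniform part and a remainder:
$$\varepsilon_n=t_n+|d_n-d|+\|\gamma_n-\gamma\|_w,\qquad \eta_n=\sup_{\mu\in D}\mu\big((e_n-t_nuw)^+\big).$$
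Lemma 5.4 shows that $\Delta_n\le C(\varepsilon_n+\eta_n)$.

**Almost every cost.** Let $\mathbb P$ be a product probability on $[-1,1]^{\mathbb N}$ whose factors have densities bounded by a constant $\varphi$. The supports of the factors may be arbitrarily short intervals of a common length.

**Assumption 2.4.** The functions $f_k$ on $K$ are continuous in $a$. They satisfy $\sum_k|f_k|\le w$, and this series converges uniformly on each $A(i)$. For some $\theta\in[1/2,1)$,
$$\sum_km_k^\theta<\infty,\qquad m_k:=\sup_{\mu\in D}|\mu(f_k)|.$$

For $\xi\in[-1,1]^{\mathbb N}$, let $\mathcal M^\xi$ be $\mathcal M$ with objective cost $c^\xi=c^0+\sum_k\xi_kf_k$. An *approximation of $\mathcal M^\xi$* is any sequence $(\mathcal M_n)$ that satisfies Assumption 2.3 with $L+1$ in place of $L$. Its errors are measured relative to $\mathcal M^\xi$. Put
$$\|\nu\|_f=\sum_k|\nu(f_k)|\le\|\nu\|_w,\qquad \beta=\frac{1-\theta}{\theta}\in(0,1].$$

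Two choices of $(f_k)$ are of particular interest.

**(F1)** Let $(\chi_{i,r})_{r\ge1}$ be dense in the unit ball of $C(A(i))$. Take $f_{i,r}=4^{-i-r}\chi_{i,r}$ on $\{i\}\times A(i)$, and zero elsewhere. Assumption 2.4 then always holds with $\theta=1/2$. Convergence of occupation measures in $\|\cdot\|_f$ implies their weak convergence.

**(F2)** For finite action sets, take $f_{i,a}=w(i)1_{\{(i,a)\}}$. Then $\|\cdot\|_f=\|\cdot\|_w$. If $\rho'<\alpha$ and $\gamma(W)<\infty$, then $m_{i,a}\le \gamma(W)w(i)/((\alpha-\rho')W(i))$.

## 3. Main results

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $d$ is a Slater vector.*

*(a) The model $\mathcal M$ has an optimal stationary policy, and $V_n\to V$.*

*(b) If $\pi_n$ is an optimal stationary policy of $\mathcal M_n$, then every accumulation point of $(\pi_n)$ is optimal for $\mathcal M$.*

*For uniformly bounded costs, Assumption 2.2(c) follows from the other assumptions. If Assumption 2.2(b) fails, there are uniformly bounded costs, a Slater vector, and finite-state models satisfying Assumption 2.2(a) for which $V_n\not\to V$.*

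**Theorem 3.2.** *Let $\mathcal M$ satisfy Assumptions 2.1, 2.3 and 2.4. Write $V$ for the optimal value of $\mathcal M^\xi$, and $\mu^*$ and $\mu_n$ for arbitrary optimal occupation measures of $\mathcal M^\xi$ and $\mathcal M_n$.*

*(a) Let $d$ be a Slater vector. There are constants $C,\sigma>0$ and a $\mathbb P$-integrable function $Z$ with the following property. For $\mathbb P$-almost every $\xi$, every approximation of $\mathcal M^\xi$, and every $n$ with $\Delta_n\le\sigma$,*
$$|V_n-V|\le C\Delta_n,\qquad \|\mu_n-\mu^*\|_f\le Z(\xi)\,\Delta_n^{1-\theta}.\tag{3.1}$$
*The first inequality holds for every $\xi$.*

*(b) Suppose that the action sets are finite, that $(f_k)$ is given by (F2), and that $u\ge1$ satisfies $\sum_{(i,a)}u(i)m_{i,a}^\theta<\infty$. For $\mathbb P$-almost every $\xi$ and Lebesgue-almost every Slater vector $d$, there is a constant $C=C(\xi,d)$ such that*
$$\|\mu_n-\mu^*\|_w\le C\big(\varepsilon_n^{(1-\theta)/\theta}+\eta_n^{1-\theta}\big)\tag{3.2}$$
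*for every approximation of $\mathcal M^\xi$, every choice of $t_n$, and every $n$ with $\varepsilon_n+\eta_n\le1/C$.*

The exceptional sets do not depend on the approximation.

**Remark 3.1.** Taking $\mathcal M_n=\mathcal M^\xi$ shows that $\mu^*$ is almost surely unique under (F1) or (F2). Let $\pi_n$ and $\pi^*$ be stationary policies generating $\mu_n$ and $\mu^*$. If $\Delta_n\to0$, then the whole sequence $\pi_n(\cdot|i)$ converges to $\pi^*(\cdot|i)$ at every state with $\hat\mu^*(i)>0$. Under (F2), the triangle inequality gives
$$\sum_iw(i)\hat\mu^*(i)\sum_a|\pi_n(a|i)-\pi^*(a|i)|\le2\|\mu_n-\mu^*\|_w .$$
Thus (3.1) and (3.2) also bound the error in the policies.

**Remark 3.2.** No rate can hold for every cost, even when $\mu^*$ is unique. Let every state $i$ be absorbing, with two actions whose costs differ by $\delta_i>0$. A cost error $2\delta_i$ moves mass $\gamma(i)/\alpha$ from one action to the other, and $\delta_i$ may decay arbitrarily faster than $\gamma(i)$.

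**Theorem 3.3.** *For each $\theta\in[1/2,1)$, there is a model satisfying the hypotheses of Theorem 3.2(b), with $w=u=1$ and $\mathbb P$ uniform, that has the following property. For $\mathbb P$-almost every $\xi$ and every Slater vector, there is a finite-state approximation of $\mathcal M^\xi$ such that, for every $\delta>0$ and all optimal $\mu_n$:*

*(i) for suitable $t_n$, we have $\eta_n=0$, $\varepsilon_n\to0$ and $\varepsilon_n^{\beta+\delta}=o(\|\mu_n-\mu^*\|_w)$;*

*(ii) for $t_n=0$, we have $\varepsilon_n+\eta_n\to0$ and $\varepsilon_n^\beta+\eta_n^{1-\theta+\delta}+\Delta_n^{1-\theta+\delta}=o(\|\mu_n-\mu^*\|_w)$.*

Hence none of the exponents for $\mu_n-\mu^*$ in (3.1) and (3.2) can be increased. In particular, $\theta=1/2$ is the largest summability exponent that guarantees a linear rate.

## 4. Finite-state approximation and an example

Let $\mathcal M_n$ be the truncation of $\mathcal M^\xi$ to $S_n=\{0,\dots,n\}$. Actions and costs are unchanged. Jumps to states above $n$, and initial mass above $n$, are redirected to $n$.

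**Corollary 4.1.** *Let $\mathcal M$ satisfy Assumptions 2.1, 2.3 and 2.4, with $w,W$ nondecreasing, $\rho'\le\alpha$ and $\gamma(W)<\infty$. Let $d$ be a Slater vector. Then $|V_n-V|=O(s_n)$, and $\|\mu_n-\mu^*\|_f=O(s_n^{1-\theta})$ for $\mathbb P$-almost every $\xi$.*

*Proof.* By monotonicity, truncation preserves the drift inequalities. Under a stationary policy $\pi$, couple the two processes so that they agree before the first time $\tau$ at which $x_t>n$. At time $\tau$, the truncated process is in state $n$, and $w(n)\le w(x_\tau)$. The strong Markov property, Lemma 5.3(a), and (5.2) with $(\kappa,v)=(\alpha,W)$ give
$$\|\mu_n^\pi-\mu^\pi\|_w\le\frac{2E_\gamma[e^{-\alpha\tau}w(x_\tau);\tau<\infty]}{\alpha-\rho}\le\frac{2s_n\gamma(W)}{\alpha-\rho}.$$
The costs of the two models coincide, so $\Delta_n=O(s_n)$. Now apply Theorem 3.2(a). ∎

**Example 4.1.** Consider a controlled birth-and-death process with birth rate $q^+(i,a)$ and death rate $q^-(i,a)$. Suppose that $q^+\le\varrho q^-$ for all large $i$, where $0<\varrho<1$. Let $\sup_i|A(i)|<\infty$, let the costs be $O(1+i)$, and let $\gamma$ have finite support.

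Take $w(i)=\kappa+i$ and $W(i)=\kappa+\varrho^{-i}$. Both $Qw$ and $QW$ are nonpositive for large $i$. Hence Assumption 2.3 holds with $\rho=\rho'=\alpha/2$ when $\kappa$ is large. Under (F2), $m_{i,a}=O(i\varrho^i)$, so we may take $\theta=1/2$. For every Slater vector and almost every $\xi$, truncation gives
$$|V_n-V|=O(n\varrho^n),\qquad\|\mu_n-\mu^*\|_w=O(n^{1/2}\varrho^{n/2}),$$
however fast the rates grow.

Suppose next that the rates grow at most polynomially. Let $\mathcal M_n$ differ from $\mathcal M^\xi$ only by relative errors of at most $t_n\to0$ in the rates, and let it satisfy $q_n^+\le\varrho q_n^-$ on the same range of states. With $u=1+3\max_a(q^++q^-)$, we have $e_n\le t_nuw$. Theorem 3.2(b) then gives $\|\mu_n-\mu^*\|_w=O(t_n)$ for almost every $\xi$ and almost every Slater vector.

## 5. Technical preliminaries

In any of our models, call a measure $\mu$ on the state-action pairs *excessive* if its mass is at most $1/\alpha$ and, for every state $j$,
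$$\int(\alpha+q(j,a))\,\mu(j,da)\ \ge\ \gamma(j)+\sum_{i\ne j}\int q(j|i,a)\,\mu(i,da).\tag{5.1}$$

**Lemma 5.1.** *Every occupation measure is excessive. Suppose that no stationary policy explodes from $\gamma$. If $\mu$ is excessive and $\mu(i,da)=\hat\mu(i)\pi(da|i)$ for a stationary policy $\pi$, then $\mu=\mu^\pi$. In particular, $D$ is convex and is generated by stationary policies.*

*Proof.* The minimal process satisfies Kolmogorov's forward equation (Feinberg, Mandava and Shiryaev, 2014):
$$P(x_t=j)=\gamma(j)+\int_0^t\sum_iP(x_s=i)\,q(j|i,\pi_s)\,ds.$$
Integrating against $\alpha e^{-\alpha t}dt$ gives (5.1) with equality.

For stationary $\pi$, decomposing by the number of jumps gives $\hat\mu^\pi=\sum_{k\ge0}y^{(k)}$, where
$$y^{(0)}_j=\frac{\gamma(j)}{\alpha+q(j,\pi)},\qquad y^{(k+1)}_j=\frac{\sum_{i\ne j}y_i^{(k)}q(j|i,\pi)}{\alpha+q(j,\pi)}.$$
By induction, (5.1) implies that $\hat\mu$ dominates every partial sum. Thus $\hat\mu\ge\hat\mu^\pi$. The right side has mass $1/\alpha$, so equality holds. Finally, the excessive measures form a convex set. ∎

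**Lemma 5.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Every sequence $\mu_n\in D_n$ has a convergent subsequence. Along any such subsequence, the limit $\mu$ belongs to $D$ and $\mu_n(c_n^l)\to\mu(c^l)$ for all $l$.*

*(b) Every $\mu\in D$ is the limit of a sequence $\mu_n\in D_n$.*

*(c) The set $D$ is compact, and $\mu\mapsto\mu(c^l)$ is continuous on $D$.*

*Proof.* (a) Subsequences exist by compactness of the sets $A(i)$ and a diagonal argument. Fatou's lemma gives $\mu(K)\le1/\alpha$. In (5.1) for $\mathcal M_n$, retain finitely many terms on the right and let $n\to\infty$. Then restore the remaining terms by monotone convergence. This shows that $\mu$ is excessive, so $\mu\in D$ by Lemma 5.1. The cost integrals converge on each finite set of states, and Assumption 2.2(c) controls the rest.

(b) Write $\mu=\mu^\pi$ with $\pi$ stationary. Approximating each $\pi(\cdot|i)$ by finitely supported measures, we obtain stationary policies $\pi_n$ of $\mathcal M_n$ with $\pi_n\to\pi$. Any accumulation point $\nu$ of $\mu_n^{\pi_n}$ is excessive and satisfies $\nu(i,da)=\hat\nu(i)\pi(da|i)$. Hence $\nu=\mu$ by Lemma 5.1.

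(c) Apply (a) with $\mathcal M_n=\mathcal M$. ∎

**Lemma 5.3.** *In any model satisfying Assumption 2.3, the following hold.*

*(a) No stationary policy $\pi$ explodes, and $E_i^\pi\int_0^\infty e^{-\alpha t}w(x_t)\,dt\le w(i)/(\alpha-\rho)$.*

*(b) $\sup_{\mu\in D}\mu(w1_{\{i>m\}})\to0$ as $m\to\infty$.*

*(c) Let $\mu\in D$ and $|v|\le Bw$. If $\alpha v-Qv$ is bounded above by a $\mu$-integrable function, then $\mu(\alpha v-Qv)=\gamma(v)$.*

*Proof.* Fix a stationary $\pi$, and let $\tau_m$ be the first time at which $x_t>m$. The stopped process has bounded rates. For $\kappa\ge0$ and $v=O(W)$, Dynkin's formula gives
$$E_i\big[e^{-\kappa(t\wedge\tau_m)}v(x_{t\wedge\tau_m})\big]=v(i)-E_i\int_0^{t\wedge\tau_m}e^{-\kappa s}(\kappa v-Qv)(x_s,\pi)\,ds.\tag{5.2}$$
Taking $(\kappa,v)=(\rho',W)$ yields $E_iW(x_{t\wedge\tau_m})\le e^{\rho't}W(i)$. Since $W\to\infty$, we get $\tau_m\to\infty$ almost surely. Fatou's lemma gives $E_iW(x_t)\le e^{\rho't}W(i)$, and likewise $E_iw(x_t)\le e^{\rho t}w(i)$. This proves (a). By Lemma 5.1, it suffices to treat stationary policies in (b) and (c).

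For every $T$,
$$E_i\int_0^\infty e^{-\alpha t}w(x_t)1_{\{x_t>m\}}dt\le s_mTe^{\rho'T}W(i)+\frac{e^{-(\alpha-\rho)T}w(i)}{\alpha-\rho}.$$
The left side therefore tends to zero as $m\to\infty$, uniformly in $\pi$. Dominated convergence with respect to $\gamma$ gives (b).

For (c), take $\kappa=\alpha$ in (5.2). The absolute value of the left side is at most
$$B\big(e^{-(\alpha-\rho)t}w(i)+s_me^{\rho't}W(i)\big).$$
Let $m\to\infty$ and then $t\to\infty$. For $\gamma(i)>0$, the positive part of the integrand is integrable, so monotone convergence applies separately to its positive and negative parts. Summing against $\gamma$ proves (c). ∎

Consequently, under Assumptions 2.1, 2.3 and 2.4, Lemma 5.2 applies to the constant sequence $\mathcal M$. Thus $D$ is convex and compact, and $\mu(c^l)$, $\mu(f_k)$ and $\mu(c^\xi)$ are continuous on $D$.

**Lemma 5.4.** *Under Assumption 2.3, $\Delta_n\le C(\varepsilon_n+\eta_n)$, where $C$ depends only on $\alpha$, $\rho$, $L$ and $\sup_D\mu(uw)$.*

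*Proof.* We may assume that $\eta_n<\infty$. Then $\mu(e_n)\le t_n\mu(uw)+\eta_n<\infty$ on $D$.

Fix a stationary $\pi$ and a Borel function $g$ with $|g|\le w$. Let $v(i)$ be the discounted $g$-cost of $\pi$ in $\mathcal M_n$, starting from $i$. Then $|v|\le w/(\alpha-\rho)$ and $\gamma_n(v)=\mu_n^\pi(g)$. Conditioning on the first jump gives $\alpha v(i)-Q_nv(i,\pi)=g(i,\pi)$. Lemma 5.3(c), applied in $\mathcal M$, yields
$$\gamma(v)=\mu^\pi(g)+\mu^\pi((Q_n-Q)v).$$
Taking the supremum over $g$, we obtain
$$\|\mu_n^\pi-\mu^\pi\|_w\le\frac{\|\gamma_n-\gamma\|_w+\mu^\pi(e_n)}{\alpha-\rho}.$$
Finally, $|\mu_n^\pi(c_n^l)-\mu^\pi(c^l)|\le L\|\mu_n^\pi-\mu^\pi\|_w+\mu^\pi(e_n)$. ∎

The next lemma is the source of the exponents.

**Lemma 5.5.** *Let $\mathcal M$ satisfy Assumptions 2.1, 2.3 and 2.4. Let $u_k\ge1$ satisfy $\sum_ku_km_k^\theta<\infty$, and let $\Psi:D\to\mathbb R$ be continuous. Put*
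$$F_\xi(\mu)=\Psi(\mu)+\sum_k\xi_k\mu(f_k).$$
*There is a measurable function $Z_\Psi\ge0$ with $\mathbb EZ_\Psi\le7\varphi^{1-\theta}\sum_ku_km_k^\theta$ such that, whenever $Z_\Psi(\xi)<\infty$,*
$$\sum_ku_k|\mu(f_k)-\mu^*(f_k)|\le2Z_\Psi(\xi)\big(F_\xi(\mu)-\min_DF_\xi\big)^{1-\theta}\tag{5.3}$$
*for every $\mu\in D$ and every minimizer $\mu^*$ of $F_\xi$.*

*Proof.* The function $h(\xi)=\min_DF_\xi$ is defined and concave on all bounded sequences. Let $\iota_k$ be the $k$th unit vector, and set
$$I_k(t)=2h(\xi)-h(\xi+t\iota_k)-h(\xi-t\iota_k),\qquad Z_k=\sup_{t>0}\frac{I_k(t)^\theta}{t},\qquad Z_\Psi=\sum_ku_kZ_k.$$
The suprema may be taken over rational $t$, so these functions are measurable.

*Step 1: one coordinate.* If $m_k=0$, then $Z_k=0$. Otherwise, fix all coordinates except $\xi_k$. As a function of $\xi_k$, $h$ is concave with slopes in $[-m_k,m_k]$. Thus $\nu=-h''$ is a positive measure on $\mathbb R$ of mass at most $2m_k$. Its maximal function
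$$U(x)=\sup_{t>0}\frac{\nu((x-t,x+t))}{2t}$$
satisfies the Hardy–Littlewood inequality $\operatorname{Leb}\{U>s\}\le6m_k/s$. Therefore $\mathbb P(U(\xi_k)/m_k>s)\le6\varphi/s$, and integration gives
$$\mathbb E\big(U(\xi_k)/m_k\big)^{1-\theta}\le(6\varphi)^{1-\theta}/\theta.$$
Moreover,
$$I_k(t)=\int(t-|x-\xi_k|)^+\nu(dx)\le2t\min\{m_k,tU(\xi_k)\}\le2m_k^{1-\beta}U(\xi_k)^\beta t^{1+\beta}.$$
Since $(1+\beta)\theta=1$ and $\beta\theta=1-\theta$, this gives $Z_k\le2^\theta m_k^\theta(U(\xi_k)/m_k)^{1-\theta}$. As $2^\theta6^{1-\theta}/\theta<7$, we conclude that $\mathbb EZ_k\le7\varphi^{1-\theta}m_k^\theta$.

*Step 2: all coordinates.* Fix $\xi$ with $Z_\Psi<\infty$, and a minimizer $\mu^*$. For finitely supported $\delta$, put
$$\Phi(\delta)=h(\xi)+\sum_k\delta_k\mu^*(f_k)-h(\xi+\delta).$$
This function is convex and nonnegative, and $\Phi(t\iota_k)+\Phi(-t\iota_k)=I_k(|t|)$. Hence $\Phi(t\iota_k)\le(Z_k|t|)^{1/\theta}$.

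For $\delta\neq0$, let $T=\sum_kZ_k|\delta_k|$ and $a_k=Z_k|\delta_k|/T$. If some $Z_k$ on the support of $\delta$ vanishes, replace it by a positive number and let that number tend to zero afterwards. By convexity,
$$\Phi(\delta)\le\sum_{k:\delta_k\ne0}a_k\,\Phi\Big(\frac{\delta_k}{a_k}\iota_k\Big)\le T^{1/\theta}.$$

*Step 3: growth.* Let $\Gamma=F_\xi(\mu)-h(\xi)$. Since $h(\xi+\delta)\le F_\xi(\mu)+\sum_k\delta_k\mu(f_k)$, we have
$$\sum_k\delta_k\big(\mu^*(f_k)-\mu(f_k)\big)\le\Gamma+\Phi(\delta).$$
Take $\delta_k=tu_k\operatorname{sign}(\mu^*(f_k)-\mu(f_k))$ for $k\le N$, and let $N\to\infty$. The left side of (5.3) is then at most $(\Gamma+(tZ_\Psi)^{1/\theta})/t$ for every $t>0$. Choose $t=\Gamma^\theta/Z_\Psi$. If $\Gamma=0$, let $t\to0$ instead, and if $Z_\Psi=0$, let $t\to\infty$. ∎

## 6. Proofs of the main results

### 6.1. Proof of Theorem 3.1

(a) By Lemmas 5.1 and 5.2(c), there is an optimal $\mu^*$, generated by a stationary policy. Let $G(\mu_0)<d$. For $0<s<1$, the measure $(1-s)\mu^*+s\mu_0$ is strictly feasible. By Lemma 5.2, it is a limit of measures that are feasible for $\mathcal M_n$ when $n$ is large, and their costs converge. Letting $s\to0$ gives $\limsup V_n\le V$.

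By Assumption 2.2, $V_n$ is finite for large $n$. Choose feasible $\mu_n$ with $\mu_n(c_n^0)\le V_n+1/n$. By Lemma 5.2(a), every subsequence has a further subsequence converging to a feasible measure, with convergent costs. Hence $\liminf V_n\ge V$.

(b) Suppose that $\pi_n\to\pi$ along a subsequence. Along a further subsequence, $\mu_n^{\pi_n}\to\mu$. Then $\mu$ is optimal, and $\mu(i,da)=\hat\mu(i)\pi(da|i)$. Lemma 5.1 gives $\mu=\mu^\pi$.

Now let the costs be uniformly bounded. If Assumption 2.2(c) failed, some measures from the sets $D_n$, or from $D$, would put a fixed positive mass on tails receding to infinity. An accumulation point would have mass less than $1/\alpha$. But the proof in Lemma 5.2(a) that this point belongs to $D$ does not use Assumption 2.2(c). This contradicts Assumption 2.2(b).

Finally, suppose that a stationary policy has explosion time $\zeta$ with $P_\gamma(\zeta<\infty)>0$. Let all costs of $\mathcal M$ be zero, and let every $d^l=1$. Truncate to $\{0,\dots,n\}$ as in Section 4, make $n$ absorbing, and set $c_n^0=-1_{\{i=n\}}$. Assumption 2.2(a) holds. The original process reaches $\{n,n+1,\dots\}$ no later than $\zeta$, so
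$$V_n\le-E_\gamma e^{-\alpha\zeta}/\alpha<0=V.\qquad∎$$

### 6.2. Proof of Theorem 3.2(a)

We use the Lagrange multiplier theorem in the following form. For an affine problem on a convex set, with finite value and a Slater point, there is $\lambda\ge0$ such that the infimum of the Lagrangian equals the value. Every optimal point minimizes this Lagrangian and satisfies complementary slackness.

Choose $\sigma\in(0,1]$ and $\mu_0\in D$ with $G(\mu_0)\le d-\sigma\mathbf 1$. Let $\Theta=\sup_{\xi,\mu\in D}|\mu(c^\xi)|$ and $\Lambda=2\Theta/\sigma$. Evaluating the Lagrangian of $\mathcal M^\xi$ at $\mu_0$ shows that its multiplier satisfies $\sum_l\lambda_l\le\Lambda$. Define
$$\Psi(\mu)=\mu(c^0)+\Lambda\max_{1\le l\le p}(\mu(c^l)-d^l)^+,$$
which does not depend on $\xi$. Then $F_\xi\ge V$ on $D$, with equality at every optimal $\mu^*$.

Let $\Delta=\Delta_n\le\sigma$. The measure $(1-\Delta/\sigma)\mu^*+(\Delta/\sigma)\mu_0$ has constraint costs at most $d-\Delta\mathbf1$ and objective cost at most $V+\Lambda\Delta$. Its stationary policy is therefore feasible in $\mathcal M_n$, and $V_n\le V+(1+\Lambda)\Delta$.

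Conversely, every stationary policy $\pi$ that is feasible in $\mathcal M_n$ satisfies
$$V\le F_\xi(\mu^\pi)\le\mu_n^\pi(c_n^0)+(1+\Lambda)\Delta.$$
Thus $|V_n-V|\le(1+\Lambda)\Delta$.

If $\mu_n=\mu_n^\pi$ is optimal, these inequalities give $F_\xi(\mu^\pi)-V\le2(1+\Lambda)\Delta$. Lemma 5.5 with $u_k=1$, together with $\|\mu_n-\mu^\pi\|_f\le\Delta$, yields
$$\|\mu_n-\mu^*\|_f\le\Delta+2Z_\Psi(\xi)\big(2(1+\Lambda)\Delta\big)^{1-\theta}.$$
Since $\Delta\le1$, this proves (3.1). ∎

### 6.3. Proof of Theorem 3.2(b)

The summability hypothesis implies $\sup_D\mu(uw)<\infty$. We apply Lemma 5.5 with $u_{i,a}=u(i)$, so the left side of (5.3) is $\|\mu-\mu^*\|_{uw}$. Define
$$V_\xi(z)=\min\{\mu(c^\xi):\mu\in D,\ G(\mu)\le z\},$$
with value $+\infty$ when the set is empty. This function is proper, convex and lower semicontinuous. The interior of its domain is the set of Slater vectors.

*Step 1: an error bound that allows the constraints to move.* We claim that, for almost every $\xi$ and almost every Slater vector $d$, there is $C$ such that
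$$\|\mu-\mu^*\|_{uw}^{1/(1-\theta)}\le C\big(\mu(c^\xi)-V_\xi(z)+|z-d|^2\big)\tag{6.1}$$
whenever $|z-d|\le1/C$, $\mu\in D$ and $G(\mu)\le z$.

For $y\in\mathbb R^p$, let $\Psi_y(\mu)=\mu(c^0)+\frac12|(G(\mu)-y)^+|^2$, and denote the corresponding function in Lemma 5.5 by $F_{\xi,y}$. Its minimum is jointly continuous in $(\xi,y)$, so $Z_{\Psi_y}(\xi)$ is jointly measurable. By Tonelli's theorem, for almost every $\xi$ the set $N_\xi=\{y:Z_{\Psi_y}(\xi)=\infty\}$ is Lebesgue null. Fix such a $\xi$. We have
$$\min_DF_{\xi,y}=\min_z\big\{V_\xi(z)+\tfrac12|z-y|^2\big\}.$$

We use two standard facts (Rockafellar and Wets, 1998).

- The minimizer $J(y)$ on the right is unique and $1$-Lipschitz in $y$, and $J(y)=z$ exactly when $y-z\in\partial V_\xi(z)$. In particular, $J(N_\xi)$ is null.
- By Alexandrov's theorem, for almost every Slater vector $d$, the function $V_\xi$ is differentiable at $d$ and
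$$V_\xi(z)\le V_\xi(d)+\nabla V_\xi(d)\cdot(z-d)+C'|z-d|^2$$
for some $C'$ and all $z$ near $d$.

Choose such a $d$ outside $J(N_\xi)$, and put $y=d+\nabla V_\xi(d)$. Then $J(y)=d$, so $y\notin N_\xi$. Moreover,
$$F_{\xi,y}(\mu^*)\le V_\xi(d)+\tfrac12|d-y|^2=\min_DF_{\xi,y},$$
so $\mu^*$ minimizes $F_{\xi,y}$. If $G(\mu)\le z$ and $z$ is near $d$, then
$$\begin{aligned}F_{\xi,y}(\mu)-\min_DF_{\xi,y}&\le\mu(c^\xi)-V_\xi(d)+\tfrac12|z-y|^2-\tfrac12|d-y|^2\\&=\mu(c^\xi)-V_\xi(d)-\nabla V_\xi(d)\cdot(z-d)+\tfrac12|z-d|^2\\&\le\mu(c^\xi)-V_\xi(z)+(C'+\tfrac12)|z-d|^2.\end{aligned}$$
Lemma 5.5 now gives (6.1).

Fix these $\xi$ and $d$. Below, $C$ denotes constants independent of the approximation, and $\varepsilon_n+\eta_n$ is small. By Lemma 5.4, $\Delta_n$ is then small as well.

*Step 2: the optimal policy of $\mathcal M_n$ solves a perturbed problem in $\mathcal M^\xi$ exactly.* Use $\sigma$, $\mu_0$ and $\Theta$ from Section 6.2. When $\Delta_n\le\sigma/2$, the policy of $\mu_0$ satisfies the constraints of $\mathcal M_n$ with margin $\sigma/2$. Since $D_n$ is convex, there is $\lambda\ge0$ with $\sum_l\lambda_l\le4(\Theta+1)/\sigma$ such that $\mu_n$ minimizes $\mu(g_n)$ over $D_n$, where
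$$g_n=c_n^0+\sum_l\lambda_lc_n^l,\qquad\text{and}\qquad\lambda\cdot(d_n-G_n(\mu_n))=0.$$

Put $B=(L+1)(1+\sum_l\lambda_l)/(\alpha-\rho)$, and define
$$Tv(i)=\min_{a\in A(i)}\frac{g_n(i,a)+\sum_{j\ne i}q_n(j|i,a)v(j)}{\alpha+q_n(i,a)}.$$
The operator $T$ is monotone and preserves $\{|v|\le Bw\}$. Thus $T^k(Bw)$ decreases to a function $v$ with $|v|\le Bw$. By dominated convergence and finiteness of the action sets, $Tv=v$. Consequently,
$$H:=g_n+Q_nv-\alpha v\ge0,\qquad\min_aH(i,a)=0\ \text{ for every } i.$$

Lemma 5.3(c) gives $\mu(g_n)=\gamma_n(v)+\mu(H)$ on $D_n$. A policy that always selects a zero of $H$ has cost $\gamma_n(v)$, so $\mu_n(H)=0$. Let $\pi$ be the conditional distribution of $\mu_n$ at states with $\hat\mu_n(i)>0$, and let it select a zero of $H$ at all other states. By Lemma 5.1, $\mu_n=\mu_n^\pi$. Its occupation measure $\nu=\mu^\pi$ in the limit model satisfies $\nu(H)=0$.

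Set
$$g=c^\xi+\sum_l\lambda_lc^l,\qquad\delta=g_n-g+(Q_n-Q)v.$$
Then $|\delta|\le Ce_n$ and $\alpha v-Qv=g+\delta-H$. Applying Lemma 5.3(c) in the limit model, we obtain
$$\mu(g+\delta)=\gamma(v)+\mu(H)\ge\gamma(v)=\nu(g+\delta)\qquad(\mu\in D).\tag{6.2}$$

*Step 3: comparison.* Put $z=G(\nu)+d_n-G_n(\mu_n)$. Then
$$G(\nu)\le z,\qquad\lambda\cdot z=\lambda\cdot G(\nu),\qquad|z-d|\le\sqrt p\,\Delta_n.$$
Let $\nu'$ attain $V_\xi(z)$. From (6.2) and $\lambda\cdot G(\nu')\le\lambda\cdot z$, we get
$$\nu(c^\xi)-V_\xi(z)\le(\nu'-\nu)(\delta)\le C\big(t_n\|\nu'-\nu\|_{uw}+\eta_n\big).$$
The last inequality uses $e_n\le t_nuw+(e_n-t_nuw)^+$.

Write $X=\|\nu-\mu^*\|_{uw}$ and $Y=\|\nu'-\mu^*\|_{uw}$; both are finite. Applying (6.1) to $\nu'$ and to $\nu$ gives
$$Y\le C\Delta_n^{2(1-\theta)},\qquad X^{1/(1-\theta)}\le C\big(t_n(X+Y)+\eta_n+\Delta_n^2\big).$$
Either $X\le Y$, or we may replace $X+Y$ by $2X$ in the second inequality. Since $1/(1-\theta)-1=1/\beta$, in both cases
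$$X\le C\big(t_n^\beta+\eta_n^{1-\theta}+\Delta_n^{2(1-\theta)}\big).$$
Finally, $\|\mu_n-\mu^*\|_w\le\Delta_n+X$, $\Delta_n\le C(\varepsilon_n+\eta_n)$, and $\beta\le2(1-\theta)\le1$. This proves (3.2). ∎

### 6.4. Proof of Theorem 3.3

*Step 1: well-separated actions with nearly equal costs.* Let $N\ge16$. Let $\xi(j,s)$, for $1\le j\le N$ and $s\in\{0,1\}$, be independent and uniform on $[-1,1]$. For $a\in\{0,1\}^N$, put
$$Y_a=\frac1N\sum_j\xi(j,a_j).$$
We claim that some set $A\subseteq\{0,1\}^N$, with $|A|\ge2$ and pairwise Hamming distances greater than $N/4$, satisfies
$$\mathbb E\operatorname{gap}(A)\le32/N.\tag{6.3}$$
Here $\operatorname{gap}(A)$ is the difference between the two smallest values $Y_a$, $a\in A$.

We use the Gilbert–Varshamov construction. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ words. A maximal set with the required distances therefore has $r\ge e^{N/8}$ elements. Order it uniformly at random, independently of $\xi$. Let $A^k$ consist of its first $k$ elements, and put $y_k=\min_{a\in A^k}Y_a$. Given $A^k$ and $\xi$, the last element is uniform on $A^k$. Hence
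$$\mathbb E(y_{k-1}-y_k)=\frac1k\,\mathbb E\operatorname{gap}(A^k).$$
The left sides sum to at most $2$, whereas $\sum_{k=2}^r1/k\ge\log r-1\ge N/16$. So some $k$, and some realization of $A^k$, satisfy (6.3).

*Step 2: the model.* Take $\alpha=1$, $p=1$ and $c^0=c^1=0$. The Slater vectors are the numbers $d>0$, and the constraint is then inactive.

For $b\ge1$, let $N_b=2^{b+3}$, and let $A_b$ be the set from Step 1 with $N=N_b$. Block $b$ consists of an entrance state $o_b$ and $2N_b$ absorbing states $(b,j,s)$, each with one action. We enumerate the states block by block. The action set at $o_b$ is $A_b$. Under action $a$, the process jumps to each state $(b,j,a_j)$ at rate $R_b/N_b$. We choose $R_b\ge N_b$ so large that $|A_b|R_b^{-\theta}\le2^{-b}$. The initial distribution is
$$\gamma(o_b)=\kappa\,b^{-2/\theta}N_b^{-\beta},$$
where $\kappa$ is the normalizing constant.

Assumption 2.3 holds with $w=1$, $W=b$ on block $b$, $\rho=\rho'=0$ and $L=1$. Under (F2), $m_k\le\gamma(o_b)/N_b$ at the absorbing states of block $b$, and $m_k\le1/R_b$ at its entrance. Since $\beta\theta=1-\theta$,
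$$\sum_km_k^\theta\le\sum_b\big(2\kappa^\theta b^{-2}+2^{-b}\big)<\infty.$$

Starting from $o_b$, the cost of action $a$ is
$$X_a=\frac{\xi(o_b,a)+R_bY_a}{1+R_b},$$
so $|X_a-Y_a|\le2/N_b$. Almost surely, each block has a unique best action. By (6.3), Markov's inequality and the Borel–Cantelli lemma, almost surely the costs of the two best actions differ by at most $(b^2+4)/N_b$ for all large $b$. Fix such a $\xi$.

*Step 3: the approximation.* For large $n$, let $x$ and $y$ be the best and second-best actions at $o_n$. Let $S_n$ be an increasing union of finitely many initial blocks. It includes the first $n$ blocks, and enough further blocks that the discarded initial mass is at most $e^{-N_n}$. Move that mass to $o_1$. Keep all other data of $\mathcal M^\xi$, except that the cost at each state $(n,j,y_j)$ with $y_j\ne x_j$ is lowered by
$$t_n=9(n^2+4)/N_n.$$

The cost of $x$ is unchanged, while that of $y$ falls by at least $t_n/8>(n^2+4)/N_n$. Hence no optimal occupation measure of $\mathcal M_n$ uses $x$.

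The measure $\mu^*$ gives mass $\gamma(o_n)R_n/(1+R_n)$ to the set $\{(n,j,x_j):j\le N_n\}$. Every other action agrees with $x$ in at most $3N_n/4$ coordinates. So $\mu_n$ gives this set at most three quarters of that mass, and
$$\|\mu_n-\mu^*\|_w\ge\gamma(o_n)/8=N_n^{-\beta+o(1)}.\tag{6.4}$$

The error $e_n$ is at most $t_n$ and vanishes outside block $n$. With the above $t_n$, we have $\eta_n=0$ and $\varepsilon_n=N_n^{-1+o(1)}$. Together with (6.4), this proves (i).

If we use the splitting parameter $0$ instead, then
$$\varepsilon_n\le2e^{-N_n},\qquad\eta_n\le\gamma(o_n)\cdot\frac{9(n^2+4)}{N_n}=N_n^{-1/\theta+o(1)}.$$
Lemma 5.4 gives $\Delta_n\le N_n^{-1/\theta+o(1)}$. Comparing with (6.4) and using $\beta=(1-\theta)/\theta$ proves (ii). ∎

## 7. Conclusion

Under compactness, continuity and a Slater condition, convergence of constrained discounted models requires only non-explosion of the limit and uniform integrability of the costs. Under the drift and summability conditions of Section 2, the optimal occupation measures converge for almost every cost with exponent $1-\theta$. For finite action sets and almost every Slater vector, the exponent for uniform errors improves to $(1-\theta)/\theta$. These exponents are optimal over the classes of models considered, although particular models may converge faster. The constant in (3.2) is finite almost everywhere, but our proof does not give a way to compute it.
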